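# Speed 8/5 Suffices for Optimal Weighted Flow Time in Preemptive On-Line Single Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the preemptive on-line scheduling of jobs with release dates on a single machine, with total weighted flow time as the objective. It has been known since 1997 that an on-line algorithm whose machine has speed 2 can match the off-line optimum of a unit-speed machine. We prove that speed $8/5$ suffices. The algorithm is deterministic. It follows Smith's ratio rule, but continuously raises the priority of a job that has passed its $2/5$–point. On the other hand, no deterministic on-line algorithm matches the optimum with speed $16/13$.

The analysis uses the relaxation with which Schulz and Skutella obtained competitive ratio $4/3$ for total weighted completion time. We show that speed $4/3$ is not enough to match this relaxation, and that at speed $1+\varepsilon$, $0<\varepsilon\leqslant1$, its gap lies between $1/(2\sqrt\varepsilon)$ and $1/\sqrt\varepsilon$. In the same range, $\Theta(1/\sqrt\varepsilon)$ is the best competitive ratio of algorithms that see the weights only through the order of the Smith ratios.

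KEY WORDS: scheduling theory; on-line algorithm; weighted flow time; resource augmentation; LP relaxation; α–points

## 1 Introduction

We study the following problem. Jobs $j=1,\dots,n$ arrive over time at a single machine. Job $j$ becomes known at its release date $r_j\geqslant0$, together with its size $p_j>0$ and its weight $w_j>0$. It is *available* from $r_j$ until its completion time $C_j$, and it may be preempted and resumed at no cost. The *cost* of a schedule is its total weighted flow time $\sum_jw_j(C_j-r_j)$. We call $\rho_j:=w_j/p_j$ the *ratio* of job $j$. The $\alpha$–*point* of a job is the first time at which an $\alpha$–fraction of it has been processed.

A machine of speed $s$ performs $s$ units of work per unit of time. Let $\mathrm{OPT}$ denote the minimum cost of a unit-speed schedule. Following Kalyanasundaram and Pruhs [9], we say that an on-line algorithm is $c$–*competitive at speed* $s$ if its cost on a machine of speed $s$ is at most $c\cdot\mathrm{OPT}$ for every instance. For randomized algorithms the expected cost is used.

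Schulz and Skutella [13] showed that list scheduling in order of random $\alpha$–points is $4/3$–competitive for the objective $\sum_jw_jC_j$, whereas Smith's ratio rule [17] is only 2–competitive. We ask whether such an improvement survives if the loss has to be paid in speed instead of cost. This is a stronger requirement. An algorithm that is 1–competitive at speed $s$ becomes $s$–competitive for $\sum_jw_jC_j$ when its schedule is slowed down by the factor $s$, but a guarantee for completion times says nothing about flow times.

The main result of the paper is a deterministic on-line algorithm that is 1–competitive at speed $8/5$. List scheduling by $\alpha$–points, with a common $\alpha$ drawn from any fixed distribution, needs speed at least 2. Every deterministic on-line algorithm needs speed greater than $16/13$. We also determine, within a factor of 2, the quality of the relaxation used in [13] at speed $1+\varepsilon$ for $0<\varepsilon\leqslant1$. The upper bound of $1/\sqrt\varepsilon$ is achieved on-line. Finally, the algorithm of [13] uses the weights only through the order of the ratios. We prove that the best competitive ratio of algorithms with this property is $\Theta(1/\sqrt\varepsilon)$ in the same range of speeds.

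The main proof has three ingredients.

- The first is a priority that grows while a job is processed. Protecting a partly processed job is the idea behind the weighted shortest remaining processing time rule (WSRPT) and behind an algorithm of Sitters [16].
- The second is a decomposition of the schedule by priority levels. For the relaxation, it goes back to Goemans [6, 7]. The observation that a busy period of one level contains at most one job promoted from below is familiar from queueing theory; see Scully, Harchol-Balter and Scheller-Wolf [15].
- The third is a charging scheme on a forest of jobs. It reduces the analysis to one quadratic inequality per job and dictates how the priority should grow.

Without extra speed, no constant competitive ratio is possible, either for deterministic [3] or for randomized algorithms [10]. See [2] for logarithmic upper bounds and [1] for an off-line approximation scheme. Becchetti, Leonardi, Marchetti-Spaccamela and Pruhs [4] proved that Smith's rule is $(1+1/\varepsilon)$–competitive at speed $1+\varepsilon$. The closest earlier work is that of Phillips, Stein, Torng and Wein [11], who gave an algorithm that is 1–competitive at speed 2. The same speed suffices for Smith's rule; see the survey [12]. To our knowledge, no smaller speed was known to suffice. For $\sum_jw_jC_j$, the work of Schulz and Skutella was followed by deterministic ratios of 1.57 [16] and, for WSRPT, 1.2259 [8]. These results do not give bounds on flow time.

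Section 2 explains why list scheduling by $\alpha$–points fails and presents the algorithm. Section 3 contains its analysis and the further results. Section 4 lists some open problems.

## 2 Preemptive List Scheduling on a Fast Machine

Given an order of the jobs, preemptive list scheduling always processes the first available job. Smith's rule uses the order of nonincreasing ratios. The algorithm of Schulz and Skutella draws $\alpha\in[0,1]$ from a fixed distribution and uses the order of the $\alpha$–points in the unit-speed schedule of Smith's rule. Suppose that either list is executed on a faster machine.

**Lemma 2.1.** *Let $1<s<2$. At speed $s$, Smith's rule has competitive ratio at least $1/(s-1)>1$. The same holds for list scheduling in order of $\alpha$–points, for every distribution of $\alpha$.*

*Proof.* Suppose first that $\Pr[\alpha<x]>0$ for some $x<1/s$. Release a job of size and weight 1 at time 0, and a job of size $\eta$ and weight $\eta^{-1/2}$ at time $x$. If $\alpha<x$, the second job waits until time $1/s$. As $\eta\to0$, the expected cost is therefore unbounded, while $\mathrm{OPT}\to1$.

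Otherwise $\alpha\geqslant1/s$ almost surely. We adapt the instance of [13, Lemma 2.2]. Fix $0<x<1/s$, and release a job of size 1 at time $ix$ for $i=0,\dots,n-1$. The weights are strictly increasing and arbitrarily close to 1. Both lists are then the reverse of the order of release. At speed $s$, the job released at time $ix$ has flow time $(n-i)/s$. Processing the jobs in order of release at unit speed gives it flow time $1+i(1-x)$. The quotient of the two sums tends to $1/(s(1-x))$ as $n\to\infty$. Now let $x\to1/s$. □

The first instance shows that passing an $\alpha$–point must not protect a job against all later arrivals. The second shows that some protection is necessary. We therefore let the protection grow gradually.

A *boost function* is a continuous nondecreasing function $b:[0,1)\to[1,\infty)$ with $b(0)=1$. Let $x_j(t)$ be the fraction of job $j$ that the algorithm has processed by time $t$. The *priority* of an available job is
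$$h_j(t):=\rho_j\cdot b(x_j(t)).$$

**Algorithm 1**

1) Whenever a job is released or completed, select an available job of highest priority. In case of a tie, prefer a job that has already been started.
2) Process the selected job until the next release or completion.

Between two decisions only the priority of the running job changes, and it does not decrease. Hence the running job always has highest priority. The algorithm works on-line and preempts only at release dates. It takes $O(n\log n)$ time if $b$ can be evaluated in constant time. The choice $b\equiv1$ gives Smith's rule, and $b(x)=1/(1-x)$ gives WSRPT.

**Theorem 2.2.** *Let*
$$b(x)=\begin{cases}1&\text{if }x\leqslant\frac25,\\[2pt] 1/\cos^{2}\big(\sqrt5\,(x-\tfrac25)\big)&\text{otherwise.}\end{cases}$$
*Then Algorithm 1 is 1–competitive at speed $8/5$.*

## 3 Analysis of the Algorithm

We first recall the relaxation that serves as the lower bound. We then bound the excess of the algorithm over the relaxation by a sum of pairwise delays, less a credit that comes from the extra speed. Finally, we choose $b$ so that the credit pays for the delays.

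### 3.1 The Mean Busy Time Relaxation

The *mean busy time* $M_j$ of job $j$ in a unit-speed schedule is the average of its $\alpha$–points over $\alpha\in[0,1]$. Let
$$Z:=\min\sum_jw_j\Big(M_j+\frac{p_j}{2}-r_j\Big),$$
where the minimum ranges over all preemptive unit-speed schedules. Job $j$ completes no earlier than $M_j+p_j/2$, so $Z\leqslant\mathrm{OPT}$. The minimum is attained by Smith's rule [7]. For integral data, $Z+\sum_jw_jr_j$ is the value of the time-indexed program of Dyer and Wolsey [5], which is called $(ILP)$ in [13].

From now on, $M_j$ refers to a schedule attaining $Z$. For a set $B$ of jobs we write $p(B):=\sum_{j\in B}p_j$. We need only the following well-known inequality [6].

**Lemma 3.1.** *If no job of $B$ is released before time $\tau$, then $\sum_{j\in B}p_j(M_j-\tau)\geqslant\frac12p(B)^2$.*

*Proof.* The left-hand side is the integral of $t-\tau$ over the times at which a job of $B$ is processed. These times form a subset of $[\tau,\infty)$ of measure $p(B)$. □

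### 3.2 Blocks and Spans

Fix a boost function and run Algorithm 1 at speed $s=1+\gamma$. Let $S_j$ and $C_j$ be the starting and completion times of job $j$, and let $\mathrm{ALG}$ be the cost. Processing intervals are closed on the left and open on the right.

Let $h(t)$ be the priority of the job running at time $t$, with $h(t)=0$ if the machine is idle. This function is continuous and nondecreasing between consecutive decisions, and $h(S_j)=\rho_j$. The tie-breaking rule gives
$$\rho_j>h_k(S_j)\geqslant\rho_k\qquad\text{whenever }S_k<S_j<C_k.\tag{1}$$

For $\theta>0$, a $\theta$–*block* is a maximal interval $[\tau,\tau')$ on which $h\geqslant\theta$. Its *members* are the jobs $j$ with $\rho_j\geqslant\theta$ that are processed in it. For $\theta'<\theta$, every $\theta$–block lies in a $\theta'$–block.

**Lemma 3.2.** *Let $\theta>0$.*

(a) *Every job $j$ with $\rho_j\geqslant\theta$ is a member of exactly one $\theta$–block, and this block contains $[r_j,C_j)$.*

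(b) *In a $\theta$–block, at most one job $k$ with $\rho_k<\theta$ is processed. This job, the* owner *of the block, runs immediately before the block. The block begins when the priority of $k$ reaches $\theta$, and it contains all the remaining processing of $k$.*

*Proof.* Part (a) holds because $h\geqslant\rho_j$ on $[r_j,C_j)$.

For (b), let $k$ with $\rho_k<\theta$ be processed in the block, and let $t$ be the first time with $h_k(t)\geqslant\theta$. Immediately before $t$, job $k$ is running with priority below $\theta$. On $[t,C_k)$ we have $h\geqslant h_k\geqslant\theta$. So the block begins at $t$ and contains $[t,C_k)$. The owner is unique because only one job runs immediately before $t$. □

In particular, a job $k$ is processed in at most one $\theta$–block. If there is one, we denote it by $I_k(\theta)$. Let $\mathcal B_\theta$ be the collection of the member sets of the $\theta$–blocks, and put
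$$Q(B):=\frac12p(B)^2+\frac12\sum_{j\in B}p_j^2=\sum_{j\in B}p_j^2+\sum_{i,j\in B,\ i<j}p_ip_j,\qquad G:=\int_0^\infty\sum_{B\in\mathcal B_\theta}Q(B)\,d\theta.$$

Consider a $\theta$–block $[\tau,\tau')$ with member set $B$, and let $j\in B$. For $k\neq j$, set $d_\theta(k,j):=0$ if $k\in B$ and $C_k<C_j$. Otherwise, let $d_\theta(k,j)$ be the work done on $k$ during $[\tau,C_j)$. The machine is busy throughout the block, so
$$s\,(C_j-\tau)=\sum_{i\in B:\ C_i\leqslant C_j}p_i+\sum_{k\neq j}d_\theta(k,j).$$
Multiply by $p_j$ and sum over $j\in B$. The first term on the right then adds up to $Q(B)$. By Lemmas 3.1 and 3.2(a), we have $\sum_{j\in B}p_j(M_j+p_j/2-\tau)\geqslant Q(B)$. Hence
$$s\sum_{j\in B}p_j\Big(C_j-M_j-\frac{p_j}2\Big)\leqslant\sum_{j\in B}\sum_{k\ne j}p_j\,d_\theta(k,j)-\gamma\,Q(B).$$
Now sum over all $\theta$–blocks and integrate over $\theta$. Job $j$ appears once for each $\theta\leqslant\rho_j$, and $\rho_jp_j=w_j$. With $d(k,j):=\int_0^{\rho_j}d_\theta(k,j)\,d\theta$, we obtain
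$$s\,(\mathrm{ALG}-Z)\leqslant\sum_k\sum_{j\neq k}p_j\,d(k,j)-\gamma\,G.\tag{2}$$

To compare the two terms on the right, we arrange the jobs in a forest. Let $E_k$ be the first time $t\geqslant C_k$ with $h(t)\leqslant\rho_k$. The *span* of job $k$ is $T_k:=[S_k,E_k)$, and its *family* $F_k$ is the set of jobs started in $T_k$. Note that $k\in F_k$ and that $h\geqslant\rho_k$ on $T_k$.

**Lemma 3.3.** *Only jobs of $F_k$ are processed in $T_k$. Every $j\in F_k\setminus\{k\}$ satisfies $\rho_j>\rho_k$ and $T_j\subset T_k$.*

*Proof.* By (1), a job that was started before $S_k$ and is unfinished at $S_k$ has priority below $\rho_k$. Its priority does not change while it waits, so it is not processed in $T_k$.

Let $j\in F_k\setminus\{k\}$. If $S_j<C_k$, then $\rho_j>\rho_k$ by (1). Otherwise $\rho_j=h(S_j)>\rho_k$ by the definition of $E_k$. Since $h(E_k)\leqslant\rho_k<\rho_j$, job $j$ is complete at time $E_k$, and $E_j\leqslant E_k$. □

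Any two spans are therefore nested or disjoint, and inclusion defines a forest on the jobs. The families $F_c$ of the children $c$ of $k$ partition $F_k\setminus\{k\}$.

For the rest of this subsection, suppose that $b$ is bounded, and extend it continuously to $[0,1]$. For a child $c$ of $k$, define
$$L_c:=p(F_c),\qquad\theta_c:=\sup\{\theta:\ S_c\in I_k(\theta)\}.$$
We have $\theta_c\geqslant\rho_k$ because $T_k\subseteq I_k(\rho_k)$. We have $\theta_c\leqslant\rho_kb(1)$ because the priority of $k$ never exceeds this value. Finally, $\theta_c\leqslant h(S_c)=\rho_c$. Since $h\geqslant\rho_c$ on $T_c$, and all jobs of $F_c$ have ratio at least $\rho_c$, it follows that
$$\text{for }\theta<\theta_c,\text{ all jobs of }F_c\text{ are members of }I_k(\theta).\tag{3}$$

**Lemma 3.4.** *If $j\notin F_k$, then $d(k,j)=0$. Let $j\in F_c$ for a child $c$ of $k$, and put $x:=x_k(S_c)$ and $\beta:=\theta_c/\rho_k$.*

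(a) *If $x<1$, then $b(x)\leqslant\beta$ and $d(k,j)=w_k\int_0^xb(\xi)\,d\xi$.*

(b) *If $x=1$, then $d(k,j)=w_k\big(\int_0^1\min\{b(\xi),\beta\}\,d\xi-1\big)$.*

*Proof.* Suppose that $d_\theta(k,j)>0$, so that $j$ is a member of $I_k(\theta)$. If $\theta\leqslant\rho_k$, then $k$ is a member as well, and the definition of $d_\theta$ gives $S_k<C_j<C_k$. If $\theta>\rho_k$, then $I_k(\theta)$ begins in $(S_k,C_k)$ and does not contain $E_k$, so it lies in $T_k$. In both cases $j$ is processed in $T_k$, and thus $j\in F_k$. This proves the first claim.

Now let $j\in F_c$. Job $k$ is not processed in $T_c$, so $x_k(C_j)=x$. We distinguish three ranges of $\theta$.

- For $\theta\leqslant\rho_k$, both jobs are members of the block containing $T_k$. So $d_\theta(k,j)$ equals $xp_k$ if $x<1$, and 0 if $x=1$.
- For $\rho_k<\theta<\theta_c$, job $j$ is a member of $I_k(\theta)$ by (3). By Lemma 3.2(b), $d_\theta(k,j)$ equals $p_k$ times the measure of $\{\xi\in[0,x]:\rho_kb(\xi)\geqslant\theta\}$.
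- For $\theta>\theta_c$, we have $d_\theta(k,j)=0$. Otherwise $I_k(\theta)$ would contain $S_j\in T_c$. Job $k$ runs immediately before this block but not during $T_c$, so the block would also contain $S_c$. This contradicts $\theta>\theta_c$.

The second range contributes $w_k\int_0^x(\min\{b(\xi),\beta\}-1)\,d\xi$ to $d(k,j)$, which proves (b).

If $x<1$, the first range adds $w_kx$. In this case $h\geqslant\rho_kb(x)$ on $[S_c,C_k)$, and $k$ is processed in this interval. Therefore $\theta_c\geqslant\rho_kb(x)$, and (a) follows. □

The next lemma distributes the credit $G$ among the jobs in two different ways. In both bounds, $c$ and $c'$ range over the children of $k$.

**Lemma 3.5.** *We have*
$$G\geqslant\sum_k\Big[\frac12\rho_kp_k^2+\frac12\sum_cL_c^2(\theta_c-\rho_k)+\sum_{c<c'}L_cL_{c'}\big(\min\{\theta_c,\theta_{c'}\}-\rho_k\big)\Big]\tag{4}$$
*and*
$$G\geqslant\sum_k\Big[\rho_kp_k^2+\rho_kp_k\sum_cL_c+\sum_{c<c'}L_cL_{c'}\min\{\theta_c,\theta_{c'}\}\Big].\tag{5}$$

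*Proof.* For (4), use the first expression for $Q(B)$. The terms $\frac12p_j^2$ integrate to $\frac12\sum_k\rho_kp_k^2$. Assign the term $\frac12p(B)^2$ to the owner of the block, if there is one. By (3), at level $\theta>\rho_k$ job $k$ receives at least
$$\frac12\Big(\sum_{c:\ \theta_c>\theta}L_c\Big)^2.$$
Integrating over $\theta>\rho_k$ gives the remaining terms of (4).

For (5), use the second expression for $Q(B)$. The squares integrate to $\sum_k\rho_kp_k^2$. Job $k$ and any of its descendants are members of a common block for all $\theta\leqslant\rho_k$. By (3), a job of $F_c$ and a job of $F_{c'}$ are members of a common block for all $\theta<\min\{\theta_c,\theta_{c'}\}$. No pair of jobs is counted twice, since a pair is counted only at its lowest common ancestor. □

### 3.3 An Appropriate Boost Function

The following lemma relates the boost function to the speed that the algorithm needs.

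**Lemma 3.6.** *Let $0<\alpha\leqslant\gamma$, and let $b$ be a bounded boost function such that, for all $x\in[0,1]$,*

(i) $\displaystyle\int_0^xb(\xi)\,d\xi\leqslant\alpha+\sqrt{(\gamma^2-\alpha^2)(b(x)-1)}$,

(ii) $(1-x)\,b(x)\leqslant1$,

(iii) $(\gamma-\alpha)^2\,(b(1)-1)\leqslant4\alpha\gamma$.

*Then Algorithm 1 has cost at most $Z$ at speed $1+\gamma$.*

Condition (i) bounds the delay caused by interrupting a job. Condition (ii) extends this bound to the jobs that are kept waiting instead. Condition (iii) allows us to treat all children of a job as if they were one.

*Proof.* Fix a job $k$. For its children $c$, put
$$\ell_c:=L_c/p_k,\qquad y_c:=\sqrt{\theta_c/\rho_k-1},\qquad u:=\sum_c\ell_cy_c.$$
We claim that $d(k,j)\leqslant w_k\big(\alpha+\sqrt{\gamma^2-\alpha^2}\,y_c\big)$ for all $j\in F_c$. In case (a) of Lemma 3.4 this follows directly from (i). In case (b), choose $x'\in[0,1]$ with $b(x')=\beta$. By (ii),
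$$\int_0^1\min\{b(\xi),\beta\}\,d\xi-1=\int_0^{x'}b(\xi)\,d\xi+(1-x')\,b(x')-1\leqslant\int_0^{x'}b(\xi)\,d\xi,$$
and (i) applies again. Summing over $j$ gives
$$\sum_{j\ne k}p_j\,d(k,j)\leqslant\rho_kp_k^2\Big(\alpha\sum_c\ell_c+\sqrt{\gamma^2-\alpha^2}\;u\Big).\tag{6}$$

Next, add $\gamma-\alpha$ times (4) to $\alpha$ times (5). This gives $\gamma G\geqslant\sum_k\rho_kp_k^2\,g_k$, where
$$g_k:=\frac{\gamma+\alpha}2+\alpha\sum_c\ell_c+\frac{\gamma-\alpha}2\sum_c\ell_c^2y_c^2+\sum_{c<c'}\ell_c\ell_{c'}\big(\alpha+\gamma\min\{y_c,y_{c'}\}^2\big).$$
Since $y_c^2\leqslant b(1)-1$, condition (iii) yields $(\gamma-\alpha)y_c\leqslant2\sqrt{\alpha\gamma}$ for every child $c$. Hence
$$\alpha+\gamma\min\{y_c,y_{c'}\}^2\geqslant2\sqrt{\alpha\gamma}\,\min\{y_c,y_{c'}\}\geqslant(\gamma-\alpha)\,y_cy_{c'}.$$
The last two sums in $g_k$ therefore add up to at least $\frac{\gamma-\alpha}{2}u^2$. By the inequality of arithmetic and geometric means,
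$$g_k\geqslant\alpha\sum_c\ell_c+\frac{\gamma+\alpha}2+\frac{\gamma-\alpha}2\,u^2\geqslant\alpha\sum_c\ell_c+\sqrt{\gamma^2-\alpha^2}\;u.$$
Together with (6), this shows that the right-hand side of (2) is at most 0. □

For $b\equiv1$ and $\alpha=\gamma=1$, the lemma recovers the known speed 2 for Smith's rule. The function in Theorem 2.2 is obtained by requiring equality in (i) for $x\geqslant\alpha$.

*Proof of Theorem 2.2.* We apply Lemma 3.6 with $\gamma=3/5$ and $\alpha=2/5$, so that $\gamma^2-\alpha^2=1/5$. For $x\leqslant2/5$, conditions (i) and (ii) are clear. For $x\geqslant2/5$, put $\varphi:=\sqrt5\,(x-\frac25)$. Since $\varphi\leqslant3/\sqrt5<\pi/2$, the function $b$ is a bounded boost function. Condition (i) holds because
$$\int_0^xb(\xi)\,d\xi=\frac25+\frac{\tan\varphi}{\sqrt5}=\frac25+\sqrt{\frac{b(x)-1}5}.$$

Suppose that $\varphi\geqslant\pi/4$. Concavity of the sine on $[0,\pi/4]$ gives $\cos\varphi\geqslant\frac{2\sqrt2}\pi(\frac\pi2-\varphi)$. Moreover, $\frac\pi2-\varphi\geqslant\sqrt5\,(\frac{11}{10}-x)$ because $\pi/(2\sqrt5)>7/10$. As $\pi^2<10$, we get
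$$\frac1{b(x)}\geqslant4\Big(\frac1{10}+(1-x)\Big)^2\geqslant\frac85\,(1-x).$$
This proves (ii) in this range. At $x=1$ it also gives $b(1)\leqslant25$, which is condition (iii).

In the range $0\leqslant\varphi\leqslant\pi/4$, the function $1/b(x)=\cos^2\varphi$ is concave. It is at least $1-x$ at both ends of the range, so (ii) holds there too.

Thus $\mathrm{ALG}\leqslant Z\leqslant\mathrm{OPT}$. □

### 3.4 Further Results

The lower bounds below use streams of short jobs, a standard device for flow time problems; see, e.g., [3]. A *stream on* $[t_0,t_0+m]$ consists of $N$ jobs of size $\eta=m/N$ and weight $\sqrt\eta$, released at the times $t_0+i\eta$ for $i=0,\dots,N-1$. A unit-speed machine can process them on arrival at total cost $m\sqrt\eta$, which tends to 0 as $N\to\infty$.

**Lemma 3.7.** *Consider a schedule of cost at most $K$ on a machine of speed at most $s$. For $t\in[t_0,t_0+m]$, the work done during $[t_0,t]$ on jobs outside the stream is at most $(s-1)(t-t_0)+\sqrt{2sK}\,\eta^{1/4}$.*

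*Proof.* Suppose that this work equals $(s-1)(t-t_0)+v$ with $v>0$. Then at least $v$ units of stream work are pending at time $t$. The stream jobs have ratio $\eta^{-1/2}$, so clearing this work costs at least $\eta^{-1/2}v^2/(2s)$. This quantity is at most $K$. □

In the limit $N\to\infty$, a stream thus blocks the unit-speed machine at no cost. In a schedule of bounded cost at speed $s$, it leaves at most speed $s-1$ to the other jobs. Unless $\eta$ appears explicitly, the values below refer to this limit.

The *gap* of the relaxation at speed $s$ is the supremum, over all instances, of the optimal off-line cost at speed $s$ divided by $Z$.

**Theorem 3.8.** *Let $0<\varepsilon\leqslant1$. At speed $1+\varepsilon$, Algorithm 1 with $b(x)=\max\{1,\sqrt\varepsilon/(1-x)\}$ has cost at most $Z/\sqrt\varepsilon$. The gap at this speed is at least*
$$\frac1{2\sqrt{\varepsilon(1+\varepsilon)}-\varepsilon}\geqslant\frac1{2\sqrt\varepsilon}.$$
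*Moreover, the gap at speed $4/3$ is at least $45/44$.*

*Proof.* Put $s=1+\varepsilon$. For the upper bound, we adapt an identity of Scully, Grosof and Harchol-Balter [14] that expresses the jobs in a queue through the work at each priority level.

Let $q_j(t)$ be the remaining work of job $j$, so that $h_j(t)=\max\{\rho_j,\sqrt\varepsilon\,w_j/q_j(t)\}$. Let $U_\theta(t)$ be the remaining work of the available jobs of priority at least $\theta$. With sums over the available jobs,
$$\int_0^\infty U_\theta(t)\,d\theta=\sum_jq_j(t)\,h_j(t)\geqslant\sqrt\varepsilon\sum_jw_j.$$
Hence $\sqrt\varepsilon\cdot\mathrm{ALG}\leqslant\int_0^\infty\!\int_0^\infty U_\theta(t)\,dt\,d\theta$.

The function $U_\theta$ vanishes outside the $\theta$–blocks. Consider a block $[\tau,\tau')$ with member set $B$. Let $z$ be the work done in it on its owner, with $z=0$ if there is none. By Lemma 3.2, the block has length $(z+p(B))/s$, and within it
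$$U_\theta(t)=z+p(B)-s(t-\tau)-\sum_{j\in B:\ r_j>t}p_j.$$
The Cauchy–Schwarz inequality gives $(z+p(B))^2/s\leqslant z^2/\varepsilon+p(B)^2$. With Lemma 3.1, the integral of $U_\theta$ over the block is therefore
$$\frac{(z+p(B))^2}{2s}-\sum_{j\in B}p_j(r_j-\tau)\leqslant\frac{z^2}{2\varepsilon}+\sum_{j\in B}p_j(M_j-r_j).\tag{7}$$
For each $\theta>\rho_k$, job $k$ owns at most one block, and there $z=\sqrt\varepsilon\,w_k/\theta$. Its terms $z^2/(2\varepsilon)$ integrate to at most $w_kp_k/2$. Summing (7) over the blocks and integrating over $\theta$ gives $\sqrt\varepsilon\cdot\mathrm{ALG}\leqslant Z$.

For the lower bound, we use one long job and many short ones, as in [13, Theorem 3.4]. Put $y:=\sqrt{\varepsilon/s}$ and $m:=(sy-\varepsilon)/\varepsilon>0$. Release a job of size and weight 1 at time 0, and a stream on $[1-y,\,1-y+m]$. At unit speed, the stream postpones a $y$–fraction of the long job by $m$, so $Z\leqslant1+ym$. At speed $s$, at least $1-s(1-y)=\varepsilon m$ units of the long job remain when the stream begins. It therefore ends no earlier than $1-y+m=y/\varepsilon$. The gap is at least
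$$\frac{y/\varepsilon}{1+ym}=\frac1{\varepsilon/y+sy-\varepsilon}=\frac1{2\sqrt{\varepsilon s}-\varepsilon}.$$
The last denominator is at most $2\sqrt\varepsilon\,(1+\varepsilon/2)-\varepsilon\leqslant2\sqrt\varepsilon$.

For $s=4/3$, take two jobs of size 1 with $r_1=0$, $w_1=1$, $r_2=1/2$ and $w_2=6$, and a stream on $[1,2]$. Smith's rule gives $M_1=M_2=3/2$, so $Z\leqslant11$. At speed $4/3$ we have $C_1\geqslant3/4$ and $C_2\geqslant2$, and the later of the two jobs ends no earlier than $9/4$. Either order of completion costs at least $45/4$. □

The factor $4/3$ of [13] thus cannot be turned into a speed by comparison with this relaxation, even off-line.

Call an algorithm *ordinal* if it uses the weights only through the order of the ratios $\rho_j$. It may use sizes and release dates freely. Smith's rule and the algorithm of [13] are ordinal, and by Lemma 2.1 their ratio at speed $1+\varepsilon<2$ is at least $1/\varepsilon$. Algorithm 1 is in general not ordinal, but the following algorithm is.

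Put $\delta:=\sqrt\varepsilon/8$. An unfinished job is *ripe* once it has reached its $(1-\delta)$–point. The *class* of job $j$ is $\lfloor\log_2p_j\rfloor$. Size classes combined with a threshold on the remaining work are also used in [2].

**Algorithm 2**

1) At any time, let $j$ be the available job of highest ratio, with ties broken in a fixed order.
2) If the class of $j$ contains a ripe job, process that job. Otherwise process $j$.

**Theorem 3.9.** *Let $0<\varepsilon\leqslant1$. At speed $1+\varepsilon$, Algorithm 2 is $8/\sqrt\varepsilon$–competitive. No ordinal algorithm, even a randomized one, has competitive ratio below $1/(2\sqrt\varepsilon)$ at this speed.*

*Proof.* Put $s=1+\varepsilon$. A job that is not ripe is processed only while its class has no ripe job. So each class has at most one ripe job at any time.

Fix $\theta>0$ and a maximal interval $[\tau,\tau')$ in which some job of ratio at least $\theta$ is available. Let $B$ be the set of such jobs released in the interval, and let $\bar p$ be their largest size. At any time, the ripe jobs in the classes up to $\lfloor\log_2\bar p\rfloor$ have total size at most $4\bar p$. A job outside $B$ that is processed in the interval belongs to one of these classes and was already ripe at time $\tau$. Thus at most $4\delta\bar p$ units of work go to jobs outside $B$.

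Let $V(t)$ be the remaining work of the available jobs of $B$ at time $t\in[\tau,\tau')$. Then
$$V(t)\leqslant4\delta\bar p+p(B)-s(t-\tau)-\sum_{j\in B:\ r_j>t}p_j.$$
The total size of these jobs is at most $V(t)/\delta+4\bar p$, where the second term accounts for the ripe ones. Put $z:=8\delta\bar p=\sqrt\varepsilon\,\bar p$. Integrating over the interval and estimating as in (7), we get
$$\delta\sum_{j\in B}p_j(C_j-r_j)\leqslant\frac{(z+p(B))^2}{2s}-\sum_{j\in B}p_j(r_j-\tau)\leqslant\frac{\bar p^{\,2}}2+\sum_{j\in B}p_j(M_j-r_j).$$
The right-hand side is at most $\sum_{j\in B}p_j(M_j+p_j/2-r_j)$. Summing over the intervals and integrating over $\theta$ bounds the cost by $Z/\delta$.

For the lower bound, take the instance with one long job from the proof of Theorem 3.8, but give the stream jobs an arbitrary ratio $\rho>1$. An ordinal algorithm behaves in the same way for all such $\rho$. Its expected cost is therefore $X+\rho Y$, with $X,Y\geqslant0$ independent of $\rho$. Suppose that it is $c$–competitive.

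Comparing with the schedule that serves the stream on arrival, and letting $\rho\to\infty$, gives $Y\leqslant cm\eta$. Comparing with the schedule that serves the long job first, and letting $\rho\to1$, gives $X+Y\leqslant c(1+ym+m\eta)$. For $\rho=\eta^{-1/2}$, the expected cost is thus at most $c(1+ym+m\sqrt\eta)$. As $\eta\to0$, we obtain $y/\varepsilon\leqslant c(1+ym)$, and so $c\geqslant1/(2\sqrt\varepsilon)$ as before. □

Our last result compares with the true optimum and allows any use of the weights.

**Theorem 3.10.** *No deterministic on-line algorithm is 1–competitive at a speed of at most $16/13$.*

*Proof.* Put $s=16/13$ and $\varepsilon=3/13$. We use only that the speed is at most $s$. At time 0, release two jobs with $p_1=w_1=1$ and $p_2=w_2=2$. One stream will follow. Let $q_1$ and $q_2$ denote the remaining work of the two jobs when it begins.

*Case 1: more than $9/20$ of job 1 remains at time 1.* Release a stream on $[1,1+m]$, where $m=\min\{q_1,q_2\}/\varepsilon$. Here $q_2\geqslant23/13-q_1$. Processing job 1, the stream and job 2 in this order shows that $\mathrm{OPT}\leqslant7+2m$.

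By Lemma 3.7, the job $i\in\{1,2\}$ that the algorithm completes first ends no earlier than $1+m+(q_i-\varepsilon m)/s$. The other ends no earlier than $1+m+(q_1+q_2-\varepsilon m)/s$. The cost therefore exceeds $\mathrm{OPT}$ by at least $m+D/s-4$, where
$$D=\begin{cases}\min\{2q_2,\ 3q_2-2q_1\}&\text{if }q_1\leqslant q_2,\\ q_1&\text{otherwise.}\end{cases}$$
Substituting the bound on $q_2$, this excess is at least
$$\min\Big\{\frac{65}{24}q_1-\frac98,\ \ \frac{13}{48}q_1+\frac5{16},\ \ \frac{11}3-\frac{169}{48}q_1\Big\},$$
which is positive for $9/20<q_1\leqslant1$.

*Case 2: at most $9/20$ of job 1 remains at time 1.* Wait until time 2. Then $q_1\leqslant9/20$ and $q_2\geqslant7/13-q_1>0$. Release a stream on $[2,2+m]$, where $m=q_2/\varepsilon$. Processing job 2, the stream and job 1 in this order shows that $\mathrm{OPT}\leqslant7+m$. The algorithm has $C_2\geqslant2+m$, and there are three possibilities.

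- If $q_1=0$, then $C_1\geqslant1/s$, and the excess is at least $m+1/s-3\geqslant7/48$.
- If $q_1>0$ and job 1 ends during the stream, then $C_1\geqslant2+q_1/\varepsilon$. The excess is at least $(q_1+q_2)/\varepsilon-1\geqslant4/3$.
- Otherwise both jobs end no earlier than $2+m$, and one of them no earlier than $2+m+q_1/s$. The excess is at least $2m+q_1/s-1\geqslant\frac{11}3-\frac{377}{48}q_1>0$.

In every case the cost exceeds $\mathrm{OPT}$ once $N$ is large enough. □

## 4 Concluding Remarks

The least speed at which a deterministic on-line algorithm can be 1–competitive lies between $16/13$ and $8/5$. We have not determined it, and we do not claim that the analysis of Algorithm 1 is tight. In particular, inequality (2) treats all members of a block as if they were released at its beginning. Theorem 3.10 does not cover randomized algorithms, and it would be interesting to know whether randomization lowers the required speed.

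For the relaxation, the least speed at which the gap drops to 1 lies between $4/3$ and $8/5$. A proof that speed $4/3$ suffices on-line would therefore need a stronger lower bound on $\mathrm{OPT}$.

Theorems 3.8 and 3.9 settle the dependence on $\varepsilon$, up to constant factors, for this relaxation and for ordinal algorithms. They give no lower bound for general on-line algorithms. Finally, the algorithm of Theorem 2.2 needs the numerical values of the ratios. Can an ordinal algorithm be 1–competitive at a speed below 2?
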